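\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\lcen}{\ell^{\star,\mathrm{cen}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\hH}{\hat H}
\newcommand{\hI}{\hat I}
\newcommand{\hF}{\hat F}

\begin{document}
\title{Decentralized Pliable Index Coding\\ Can Require Infinitely Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies interaction in decentralized Pliable Index CODing (PICOD), where users broadcast to one another until each has decoded $t$ new messages. In the model of Liu and Tuninetti, a transmission depends only on the side information of its sender. We allow $R$ rounds, and let a transmission also depend on the earlier rounds. Linear codes gain nothing from this. For general codes, with arbitrary message size and vanishing error probability, we prove two results for every $t$:
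(i) for every $R$ there is an instance on which $R+1$ rounds achieve the optimal centralized code-length and $R$ rounds do not, and
(ii) there is a single instance, with $494t$ messages, on which the optimal $R$-round code-length converges to the centralized one but exceeds it for every finite $R$.
In (ii) the excess is at least $2^{-O(3^R)}$ and at most $O(1/R)$ for fixed $t$. Thus no finite number of rounds achieves capacity in general, although the messages are independent, the link is noiseless, and the users only want messages. The converse rests on an entropy inequality which shows that two users can carry out the same computation across characteristics two and three only if the transmissions so far already match their inputs.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
In Index Coding (IC)~\cite{birk}, a transmitter that knows $m$ messages serves users that each know some of them and want others. In PICOD$(t)$~\cite{brahma}, a user accepts any $t$ messages that it does not have. Liu and Tuninetti~\cite{dpicod} introduced the \emph{decentralized} PICOD$(t)$, in which the users must serve one another, and asked when this is more expensive than being served by a central transmitter.

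Once the senders are also receivers, a sender can listen before it speaks. Both ways of operating appear in~\cite{dpicod}. The encoders of the system model see only the local side information. In the scheme of~\cite[Section V-A]{dpicod}, however, a user first decodes and then transmits a function of what it has learned. That scheme is linear, so the dependence on earlier transmissions can be subtracted and the distinction is harmless. The capacity, on the other hand, is defined over all codes. We therefore ask whether the cost of decentralization depends on the number of times the users may listen and reply, and whether some finite number of times is always enough.

\subsection{Past Work}
The optimal code-lengths of the consecutive and complement-consecutive complete--$S$ PICOD$(t)$ were found in~\cite{tight} for the centralized setting and in~\cite{dpicod} for the decentralized one. All are achieved by linear codes. Porter and Wootters~\cite{porter} studied decentralized IC under the name embedded IC, and showed that decentralization costs at most a factor of two for linear codes. Multi-sender and distributed IC were studied in~\cite{ong,distributed}. The encoders in all these models are non-interactive. When every user wants every message, as in cooperative data exchange~\cite{cde}, interaction is known to be unnecessary~\cite{csiszar}.

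Rounds do matter when the terminals compute a prescribed function or reproduce a correlated source with distortion. Pointer chasing gives a round hierarchy in communication complexity~\cite{nisan}. Ma and Ishwar~\cite{ma} characterized the infinite-message limit of two-terminal source coding. Braverman, Garg, Pankratov and Weinstein~\cite{bgpw} showed that the information complexity of AND is not attained in finitely many rounds. In those problems the function or the source is part of the problem statement. In PICOD there is no function to prescribe and no correlation, and even the desired messages are chosen by the code designer.

We borrow several ideas. Joining the Fano and non-Fano configurations over alphabets of nearly equal size is due to Dougherty, Freiling and Zeger~\cite{dfz}. Simulating a network code by broadcasting masked edge values is taken from the reduction of network coding to IC in~\cite{effros}. Staggering a non-causal code in time appears in the work of Harvey, Kleinberg, Nair and Wu~\cite{harvey} on cyclic networks. Our converse uses decoding chains as in~\cite{tight}, and conditionally independent copies as in~\cite{zy}.

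\subsection{Contributions}
We show that every round counts: for each $R$ there is a decentralized PICOD$(t)$ on which decentralization is free with $R+1$ rounds and has a positive cost with $R$ rounds. We then give one instance on which the cost is positive for every finite $R$ and tends to zero as $R$ grows. The converse bounds are information theoretic. They hold for all codes with vanishing error, all message sizes and all choices of desired messages, with every user allowed to transmit. We know of no earlier proof that an index coding problem can need unboundedly many rounds.

The main new tool is Lemma~\ref{lem:rigid}. Its proof runs a random walk whose steps resample the part of the codeword that has not been sent yet. The conflict between the two characteristics forces the entropy of the walk to grow by a factor $4/3$ whenever the number of steps doubles. That entropy is bounded, so the walk can hardly move.

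\subsection{Paper Organization}
Section~\ref{sec:model} gives the system model and Section~\ref{sec:main} the main results. Section~\ref{sec:construction} constructs the instances. Section~\ref{sec:rigid} proves the entropy inequality, and Section~\ref{sec:converse} applies it to short codes. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems. Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation}
We write $[a]:=\{1,\dots,a\}$, and $W_A$ for the messages indexed by a set $A$. All random variables take finitely many values. We often use
\begin{align}
H(X|U)\le{}& H(X|U,V)+H(X|U,V')\notag\\
&+I(V;V'|U),\label{eq:meet}
\end{align}
which follows from $I(X;V|U)\le I(X,V';V|U)$.

\section{System Model}
\label{sec:model}
An $R$-round decentralized PICOD$(t)$ system has the following parts.
(i) There are $m$ independent messages, each uniform on $\{0,1\}^\kappa$. Their collection is $W$.
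(ii) There are $n$ users. User $j$ knows $W_{A_j}$, and the sets $A_j\subset[m]$ are known to all.
(iii) In round $\rho\in[R]$, user $j$ broadcasts a binary string
\[
F_{\rho,j}:=\mathsf{ENC}_{\rho,j}\big(W_{A_j},(F_{\rho',j'})_{\rho'<\rho,\ j'\in[n]}\big)
\]
of prescribed length, possibly zero. The codeword $F$ is the collection of these strings, and the code-length is its number of bits divided by $\kappa$.
(iv) The code specifies sets $D_j\subseteq[m]\setminus A_j$ of size $t$. User $j$ estimates $W_{D_j}$ from $(W_{A_j},F)$, and an error occurs if some estimate is wrong.
(v) The optimal code-length $\ell^\star_R$ is the infimum of all $\ell$ such that, for every $\epsilon>0$ and some $\kappa$, an $R$-round code has length at most $\ell$ and error probability at most $\epsilon$.

The case $R=1$ is the model of~\cite{dpicod} under the vanishing error criterion. The centralized optimum $\lcen$ is defined in the same way, with $F$ an arbitrary function of $W$. Clearly
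\[
\ell^\star_1\ge\ell^\star_2\ge\dots\ge\ell^\star_\infty:=\lim_{R\to\infty}\ell^\star_R\ge\lcen .
\]

\section{Main Results}
\label{sec:main}

\begin{thm}[round hierarchy]
\label{thm:hierarchy}
For all $t\ge1$ and $R\ge1$ there is a decentralized PICOD$(t)$ with $O(tR^2)$ messages for which
\[
\ell^\star_R>\ell^\star_{R+1}=\lcen=9(R+1)t .
\]
\end{thm}

\begin{thm}[infinitely many rounds]
\label{thm:infinite}
For every $t\ge1$ there are a decentralized PICOD$(t)$ with $494t$ messages and a constant $\gamma>0$ such that $\ell^\star_\infty=\lcen=18t$ and
\begin{align}
\ell^\star_R&\ge 18t+2^{-\gamma 3^R} &&\text{for all }R\ge1,\label{eq:lower}\\
\ell^\star_R&\le 18t+3t/R &&\text{for all }R\ge2.\label{eq:upper}
\end{align}
\end{thm}

We make a few remarks before the proofs.
\begin{enumerate}
\item The separations are invisible to linear codes. In a linear code each transmission is a linear function of the sender's side information plus a linear function of earlier transmissions. Deleting the second term gives a one-round code with the same length and an equivalent codeword.

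\item The achievable schemes have zero error. In the scheme for Theorem~\ref{thm:infinite} only four users transmit.

\item Theorem~\ref{thm:infinite} also holds for fixed demands, with $t=1$, $26$ messages and four senders, whether or not the receivers may transmit as well (Section~\ref{sub:fixed}).

\item The gaps that we prove are small, and~\eqref{eq:lower} and~\eqref{eq:upper} do not match. They show that the number of rounds needed to come within $\eta$ of capacity is between $\Omega(\log\log(1/\eta))$ and $O(1/\eta)$.
\end{enumerate}

\section{Construction of the Instances}
\label{sec:construction}
We first define systems of \emph{symbols} and \emph{rules}. A rule $A\to i$ asks that the symbol $i$ be computable from the codeword and the symbols in $A$, its \emph{premise}. A set \emph{derives} the symbols that can be reached from it by applying rules repeatedly.

\subsection{The Gate}
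A \emph{gate} has $13$ symbols: $x$, and $g_p,y_p,b_p,s_p,c_p,z_p$ for $p\in\{2,3\}$. We call $g_2$ the \emph{input}, $g_3$ the \emph{output}, and $y_2,y_3$ the \emph{keys}. For each $p$, any two symbols in one of the triples
\begin{equation}
\begin{gathered}
\{x,g_p,y_p\},\quad\{g_p,s_p,b_p\},\quad\{x,s_p,c_p\},\\
\{y_p,b_p,c_p\},\quad\{z_p,y_p,s_p\},\quad\{z_p,x,b_p\}
\end{gathered}\label{eq:triples}
\end{equation}
form the premise of a rule for the third. There are two more rules,
\begin{equation}
\{g_2,c_2\}\to z_2,\qquad \{z_3,g_3,c_3\}\to x.\label{eq:fano}
\end{equation}
The intended solution, in characteristic $p$, is
\begin{equation}
x=g_p+y_p=s_p+c_p,\quad g_p=s_p+b_p,\quad z_p=y_p+s_p.\label{eq:solution}
\end{equation}
It gives $c_p=y_p+b_p$, $z_p=x-b_p$ and $z_p+g_p+c_p=2x$, so it obeys~\eqref{eq:triples} and~\eqref{eq:fano}.

A \emph{gate basis} is a set of five symbols that derives the gate.

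\begin{lem}
\label{lem:gate}
Every premise of a gate lies in a gate basis. So do $\{g_p,y_2,y_3\}$, $\{x,y_2,y_3\}$ and $\{s_p,b_p,c_p\}$.
\end{lem}
\begin{IEEEproof}
Let $\{p,q\}=\{2,3\}$. Any three symbols that derive $x,g_p,s_p$ form a gate basis together with $y_q,b_q$. A pair from one of the six triples in~\eqref{eq:triples} becomes such a set after adding $s_p,x,g_p,x,x,g_p$, respectively. The sets $\{g_2,c_2,x\}$, $\{z_3,g_3,c_3\}$ and $\{s_p,b_p,c_p\}$ are also of this kind. The pairs $\{g_p,y_p\}$ and $\{x,y_p\}$ give the two remaining claims.
\end{IEEEproof}

\subsection{Ladders}
A \emph{ladder} has $d$ gates. Gate $l\in[d]$ has input $v_{l-1}$ and output $v_l$, and its other $11$ symbols belong to no other gate. For $l\in[d]$ there is also a \emph{twin} $v_l'$, with rules $\{v_l\}\to v'_l$ and $\{v'_l\}\to v_l$. The pair $(v_l,v'_l)$ is \emph{rung} $l$. We use two kinds of ladder:
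\begin{itemize}
\item In the \emph{open} ladder, $v_0$ is a further symbol and $v'_0:=v_0$. There are $13d+1$ symbols.
\item In the \emph{closed} ladder, $d=2$ and rung $0$ is rung $2$. There are $26$ symbols.
\end{itemize}
Let $M$ be the set of symbols and $L:=9d$. A \emph{basis} is a set of $|M|-L$ symbols that derives $M$.

Gate $l$ has two \emph{views}. The view $V_l$ consists of its $13$ symbols. The view $V'_l$ consists of $v'_{l-1}$, $v'_l$ and its two keys.

\begin{lem}
\label{lem:basis}
Every gate basis and every premise lies in a basis. Some five symbols of $V_l$ lie in a basis, and so do some three symbols of $V'_l$.
\end{lem}
\begin{IEEEproof}
Start from a gate basis of one gate. In the open ladder, add $y_2,y_3,b_2,b_3$ of every other gate. These four symbols derive their gate from either its input or its output, and the total is $4d+1$. In the closed ladder, the input and output of the other gate are already derived, and adding its $y_2,b_2,b_3$ gives a basis of size $8$. In these bases any $v_l$ that occurs may be replaced by $v'_l$. Now apply Lemma~\ref{lem:gate}.
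\end{IEEEproof}

\subsection{The Pliable Instance}
Let $N:=t(L+1)$. For each symbol $i\in M$ take $N$ messages, called \emph{class} $i$. There are two kinds of users.
\begin{itemize}
\item \emph{Ordinary users.} Take a rule $A\to i$, a set $P$ of $t$ messages of class $i$, and a set $B$ of at most $tL$ messages outside the classes of $A\cup\{i\}$. For each such choice there is a user who knows the classes of $A$, class $i$ except $P$, and $B$.
\item \emph{Main users.} There is one for each view. The user of $V_l$ knows the classes of $V_l$ and all but the first $t$ messages of class $v'_l$. The user of $V'_l$ knows the classes of $V'_l$ and all but the first $t$ messages of class $v_l$. These two users are \emph{partners}.
\end{itemize}
The open ladder gives $t(13d+1)(9d+1)$ messages. The closed ladder gives $26\cdot19t=494t$ messages.

\subsection{Coding for a Ladder}
\label{sub:coding}
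In a \emph{ladder protocol}, each symbol $i$ carries an arbitrary string $X_i$ of $\kappa'$ bits. The main users broadcast in rounds, each knowing the strings in its view. At the end, for every rule $A\to i$, the string $X_i$ must be a function of $X_A$ and the broadcasts. Let $f:=\lceil\log_2N\rceil$.

\begin{lem}
\label{lem:lift}
If $tf$ divides $\kappa'$, an $R$-round ladder protocol that sends $\lambda\kappa'$ bits gives an $R$-round zero-error code of length $t\lambda$.
\end{lem}
\begin{IEEEproof}
Let $\kappa:=\kappa'/t$ and regard messages as vectors over $\FF_{2^f}$. Let $X_i$ be the image of class $i$ under a $t\times N$ Vandermonde matrix with distinct nodes, and run the protocol. Each user knows $X_A$ for a rule $A\to i$ and lacks exactly $t$ messages of class $i$. It computes $X_i$ and then solves for these messages, since any $t$ columns of the matrix are independent.
\end{IEEEproof}

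Our protocols cut the strings into blocks in $\Sigma:=\FF_2^\alpha$, where $tf$ divides $\alpha$. Choose $\beta$ with $2^\alpha\le3^\beta<3\cdot2^\alpha$, and fix injections
\[
\iota:\Sigma\to\FF_3^\beta,\qquad(\mu,\omega):\FF_3^\beta\to\Sigma\times\{0,1\}^2 .
\]
A user \emph{assigns} a value $a$ to a block $X$ by broadcasting $X+a$ if $a\in\Sigma$, and $(X+\mu(a),\omega(a))$ if $a\in\FF_3^\beta$. This takes at most $\alpha+2$ bits. Afterwards anyone can convert between $X$ and $a$, and in the second case also between these and $\mu(a)$.

Suppose that both main users of gate $l$ know a value $g_2\in\Sigma$. They \emph{evaluate the gate} on $g_2$, in one round and on one block of each symbol, as follows.
\begin{itemize}
\item The values of $y_2,b_2$ are their own blocks. The values of $y_3,b_3$ are the images of their blocks under $\iota$.
\item The remaining values are given by~\eqref{eq:solution}, where $x=g_2+y_2$, and where $\iota(x)$ replaces $x$ for $p=3$.
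\item The user of $V_l$ assigns $g_3$ to $v_l$, and assigns to $x$ and to $s_p,c_p,z_p$ their values. Its partner also computes $g_3$ and assigns it to $v'_l$.
\end{itemize}
An evaluation makes nine assignments. The values obey all rules of the gate, and the blocks of $v_l$ and $v'_l$ determine each other. Whoever knows either of these two blocks learns $\mu(g_3)$, which we call the \emph{result} of the evaluation.

\section{An Entropy Inequality for the Gate}
\label{sec:rigid}
In this section entropy is measured in any fixed unit, and the constants in $O(\cdot)$ are absolute. Bold letters denote pairs, for example $\bm g=(g_2,g_3)$.

In the lemma below, $F$ stands for the whole codeword and $Q$ for an initial part of it. Condition (c) says that $Q$ already ties output to input and keys for each of two partners. The conclusion is that $Q$ then ties their inputs to each other, and likewise their outputs.

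\begin{lem}
\label{lem:rigid}
Let $\Gamma$ consist of $13$ random variables named after the symbols of a gate, and let $g'_2,g'_3$ be two more. Suppose each of the $15$ has entropy at most $1$. Let $F$ be a random variable, $Q$ a function of $F$, and $\delta>0$. Assume:
\begin{enumerate}
\item[(a)] $H(i|A,F)\le\delta$ for every rule $A\to i$ of the gate, and $H(\Gamma|F)\ge5-\delta$;
\item[(b)] $H(g_p|g'_p,F)\le\delta$ and $H(g'_p|g_p,F)\le\delta$ for $p=2,3$;
\item[(c)] $H(\bm g,\bm y|Q)\le3+\delta$ and $H(\bm g',\bm y|Q)\le3+\delta$.
\end{enumerate}
Then, for $p=2,3$,
\[
H(g_p|g'_p,Q)+H(g'_p|g_p,Q)=O(\delta^{1/3}).
\]
\end{lem}

We may assume $\delta<1$. The proof has four steps.

\subsection{Step 1: Fixing the Gate}
By (a), every subset $A$ of a gate basis has $H(A|F)\ge|A|-O(\delta)$. Lemma~\ref{lem:gate} and (c) then give
\begin{equation}
I(\bm g,\bm y;F|Q)=O(\delta).\label{eq:done}
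\end{equation}
Draw $(\hF,\hat\Gamma)$ from the conditional law of $(F,\Gamma)$ given $(Q,\bm g,\bm y)$, conditionally independently of all the original variables. Then $(\hF,\hat\Gamma)$ satisfies (a), $Q$ is a function of $\hF$, and $\hat\Gamma$ contains the original $\bm g$ and $\bm y$. By conditional independence and~\eqref{eq:done},
\begin{align}
I(\hF;\bm g,\bm g'|Q)&=O(\delta),\label{eq:harmless}\\
I(F;\hF,\hat\Gamma|Q)&=O(\delta).\label{eq:copy}
\end{align}

From now on $\Gamma$ and its symbols refer to the copy $\hat\Gamma$. We write $\hH$ and $\hI$ for quantities conditioned on $\hF$. Thus every rule holds under $\hH$ up to $\delta$, and $\hH(\Gamma)\ge5-\delta$.

Let $K:=(\bm y,\bm b,\bm c)$. Together with any one of $x$, $\bm g$, $\bm s$, it derives $\Gamma$. We claim that
\begin{equation}
\hI(F;\Gamma)=O(\delta),\qquad\hI(F;K,\bm g')=O(\delta).\label{eq:label}
\end{equation}
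The first bound follows from~\eqref{eq:copy}. For the second, $\bm y,\bm b$ derive $\bm c$, so (c) gives $\hH(K,\bm g')\le5+O(\delta)$. On the other hand, (b) and the first bound give
\[
\hH(K,\bm g'|F)\ge\hH(\Gamma|F)-O(\delta)\ge5-O(\delta).
\]

\subsection{Step 2: A Random Walk}
Keep $(\hF,K)$ fixed and put $\Gamma^0:=\Gamma$. For $i=1,2,\dots$, using fresh randomness,
\begin{itemize}
\item draw $(\bm g'^{\,i},F^{2i-1})$ from the law of $(\bm g',F)$ given $\hF$ and $\Gamma=\Gamma^{i-1}$;
\item draw $(\Gamma^i,F^{2i})$ from the law of $(\Gamma,F)$ given $\hF$, $K$ and $\bm g'=\bm g'^{\,i}$.
\end{itemize}
Jointly with $\hF$, both $(\Gamma^{i-1},\bm g'^{\,i},F^{2i-1})$ and $(\Gamma^i,\bm g'^{\,i},F^{2i})$ have the law of $(\Gamma,\bm g',F)$. Given $\hF$, the sequence $(\Gamma^i)$ is a stationary Markov chain. It is reversible, because $\Gamma^0$ and $\Gamma^1$ are conditionally i.i.d.\ given $(\hF,K,\bm g'^{\,1})$. Define
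\[
\sigma_k:=\hH(\Gamma^k|\Gamma^0).
\]
Since $x^k$ and $K$ derive $\Gamma^k$, we have $\sigma_k\le1+O(\delta)$.

Fix $k\ge1$ and let $\Lambda:=(F^1,\dots,F^{2k})$. Each $F^i$ depends on the earlier draws only through the variables given which it was drawn. The chain rule and~\eqref{eq:label} therefore give
\begin{equation}
\hI(\Lambda;\Gamma^0)=O(k\delta).\label{eq:labels}
\end{equation}
Hence any three symbols of $\Gamma^0$ that lie in a gate basis have joint entropy at least $3-O(k\delta)$ given $(\hF,\Lambda)$. By Lemma~\ref{lem:gate},
\begin{equation}
\hI(y_2;y_3|x^0,\Lambda)+\hI(b_p;c_p|s^0_p,\Lambda)=O(k\delta).\label{eq:indep}
\end{equation}

Call a symbol $a$ \emph{carried} if $\hH(a^k|a^0,\Lambda)=O(k\delta)$. By $2k$ applications of (b), $g_2$ and $g_3$ are carried.

Next, $(x^0,y_p)$ derives $g^0_p$, and $(g_p^k,y_p)$ derives $x^k$. So $\hH(x^k|x^0,y_p,\Lambda)=O(k\delta)$ for both values of $p$. By~\eqref{eq:meet} and~\eqref{eq:indep}, $x$ is carried.

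In the same way, $\hH(s_p^k|s_p^0,b_p,\Lambda)=O(k\delta)$ because $g_p$ is carried, and $\hH(s_p^k|s_p^0,c_p,\Lambda)=O(k\delta)$ because $x$ is carried. By~\eqref{eq:meet} and~\eqref{eq:indep}, $s_p$ is carried.

Let $U$ be one of $x$, $\bm g$, $\bm s$. Since $U^k$ and $K$ derive $\Gamma^k$,
\begin{equation}
\sigma_k-O(\delta)\le\hH(U^k|\Gamma^0)\le\sigma_k.\label{eq:spread}
\end{equation}
Moreover, $\hI(U^k;\Gamma^0|U^0)\le\hH(U^k|U^0,\Lambda)+\hI(\Lambda;\Gamma^0)$, which is $O(k\delta)$. Therefore
\begin{equation}
\hH(U^k|U^0)\le\sigma_k+O(k\delta).\label{eq:lump}
\end{equation}

\subsection{Step 3: Growth of the Entropy}
We now show that
\begin{equation}
4\sigma_k\le3\sigma_{2k}+O(k\delta).\label{eq:growth}
\end{equation}
Put $\sigma:=\sigma_k$ and $\tau:=\sigma_{2k}$. In this step $\lesssim$ and $\gtrsim$ hide an additive $O(k\delta)$.

Run three walks of $k$ steps from $\Gamma$, independently given $(\hF,\Gamma)$, and call their endpoints $\Gamma^{(1)},\Gamma^{(2)},\Gamma^{(3)}$. All four gates share $K$. By reversibility, given $\hF$, each pair $(\Gamma^{(i)},\Gamma)$ has the law of $(\Gamma^0,\Gamma^k)$, and any two endpoints have the law of $(\Gamma^0,\Gamma^{2k})$. Let
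\[
E:=\big(x^{(1)},\bm g^{(2)},\bm s^{(3)}\big).
\]
The three parts of $E$ are independent given $(\hF,\Gamma)$. By~\eqref{eq:spread}, $\hI(\Gamma;E)\lesssim(1-\sigma)+(2-\sigma)+(2-\sigma)$, and so
\begin{equation}
\hH(\Gamma|E)\gtrsim3\sigma.\label{eq:three}
\end{equation}
By~\eqref{eq:lump},
\begin{equation}
\hH(x|E),\ \hH(\bm g|E),\ \hH(\bm s|E)\lesssim\sigma.\label{eq:near}
\end{equation}
The pair $\bm y$ is derived by $(x^{(2)},\bm g^{(2)})$, so $\hH(\bm y|E)\lesssim\hH(x^{(2)}|x^{(1)})$. Likewise $\hH(\bm c|E)\lesssim\hH(x^{(3)}|x^{(1)})$ and $\hH(\bm b|E)\lesssim\hH(\bm g^{(3)}|\bm g^{(2)})$. Applying~\eqref{eq:lump} with $2k$ steps gives
\begin{equation}
\hH(\bm y|E),\ \hH(\bm b|E),\ \hH(\bm c|E)\lesssim\tau.\label{eq:far}
\end{equation}

Each of $(x,\bm b)$ and $(\bm y,\bm s)$ derives $\bm z$, and together they derive $\Gamma$. By~\eqref{eq:meet} and~\eqref{eq:three}--\eqref{eq:far},
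\begin{align*}
\hH(\bm z|E)&\lesssim\hH(x,\bm b|E)+\hH(\bm y,\bm s|E)-\hH(\Gamma|E)\\
&\lesssim2\tau-\sigma.
\end{align*}
The set $(z_2,\bm s,\bm g)$ derives $y_2$, then $x$, then $\Gamma$. So $\hH(z_2|E)\gtrsim\sigma$ by~\eqref{eq:three} and~\eqref{eq:near}, and hence
\[
\hH(z_3|z_2,E)\lesssim2\tau-2\sigma .
\]
Finally we use the two rules in~\eqref{eq:fano}. By the first, $(\bm g,\bm c)$ derives $z_2$. By the second, $(\bm g,\bm c,z_3)$ derives $x$ and then $\Gamma$. Thus
\[
3\sigma\lesssim\hH(\Gamma|E)\lesssim\hH(\bm g,\bm c|E)+\hH(z_3|z_2,E)\lesssim3\tau-\sigma,
\]
which is~\eqref{eq:growth}.

\subsection{Step 4: Matching the Two Sides}
Apply~\eqref{eq:growth} for $k=1,2,4,\dots,2^{q-1}$, where $q:=\lceil\log_2(1/\delta)\rceil$. Since $\log_2(4/3)>1/3$,
\[
\sigma_1\le(3/4)^q\sigma_{2^q}+O(\delta)\sum_{i<q}(3/2)^i=O(\delta^{1/3}).
\]
By the definition of the walk,
\[
\sigma_1\ge\hH(\Gamma^1|\Gamma^0,\bm g'^{\,1})=\hH(\Gamma|K,\bm g').
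\]
Now~\eqref{eq:meet}, (b) and~\eqref{eq:label} give
\begin{align*}
\hH(g_p|g'_p)&\le\hH(g_p|K,\bm g')+\hH(g_p|g'_p,F)+\hI(F;K,\bm g')\\
&=O(\delta^{1/3}).
\end{align*}
By~\eqref{eq:harmless}, $H(g_p|g'_p,Q)=O(\delta^{1/3})$ as well. The same bound holds for $H(g'_p|g_p,Q)$, because $H(g'_p|Q)\le1\le H(g_p|Q)+O(\delta)$. This proves Lemma~\ref{lem:rigid}.

\section{Structure of Short Codes}
\label{sec:converse}
Fix the pliable instance of a ladder. From here on entropy is measured in units of $t\kappa$ bits. Constants may depend on the instance, but not on $\kappa$, on the code, or on its number of rounds.

A code is \emph{$\eta$-good} if its length is at most $t(L+\eta)$ and $H(W_{D_j}|W_{A_j},F)\le\eta$ for every user $j$. Such a code has $H(F)\le L+\eta$. By Fano's inequality, an $\eta$-good $R$-round code exists whenever $\ell^\star_R<t(L+\eta)$. We assume throughout that $0<\eta\le\eta_0$ for a sufficiently small constant $\eta_0$.

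\subsection{Removing Pliability}
Call a set $U$ of messages \emph{thin} if, for some basis, $U$ omits at least $t$ messages from every class outside that basis. The side information set of an ordinary user is thin, by Lemma~\ref{lem:basis} and because $|B|\le N-t$.

\begin{lem}
\label{lem:force}
Every $\eta$-good code, centralized or not, has the following properties.
\begin{enumerate}
\item[(a)] Let $A\to i$ be a rule and $P$ a set of $t$ messages of class $i$. If $U$ consists of the classes of $A$ and of class $i$ except $P$, then $H(W_P|W_U,F)=O(\eta)$.
\item[(b)] $H(F)\ge L-O(\eta)$, and $I(W_U;F)=O(\eta)$ for every thin set $U$.
\end{enumerate}
In particular, $\lcen\ge tL$.
\end{lem}
\begin{IEEEproof}
(a) Start with $B=\emptyset$. While $|B|\le tL$, some user has side information set $U\cup B$. If its desired set is $P$, stop. Otherwise add to $B$ one of its desired messages outside $P$. At every stage $H(W_B|W_U,F)\le|B|\eta$. If $|B|$ reached $tL+1$, we would have
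\[
L+\eta\ge I(W_B;F|W_U)\ge L+1/t-(tL+1)\eta,
\]
which is false for small $\eta$. So the process stops, and $H(W_P|W_U,F)\le(tL+1)\eta$.

(b) Enlarge $U$ until it contains the classes of a basis and omits exactly $t$ messages from each of the other $L$ classes. Then $H(W|W_U)=L$. Applying (a) along a derivation of $M$ gives $H(W|W_U,F)=O(\eta)$. Hence $H(F|W_U)\ge L-O(\eta)$, and both claims follow from $H(F)\le L+\eta$.

The bound on $\lcen$ follows from (b) and Fano's inequality by letting $\eta\to0$.
\end{IEEEproof}

Now fix an $\eta$-good $R$-round code. Identify each symbol with the first $t$ messages of its class, a random variable of entropy $1$. Let $W^\circ$ be all the other messages, and let $F^+:=(W^\circ,F)$. Lemma~\ref{lem:force} gives
\begin{align}
H(i|A,F^+)&=O(\eta)&&\text{for a rule }A\to i,\label{eq:rules}\\
H(A|F^+)&\ge|A|-O(\eta)&&\text{for $A$ in a basis}.\label{eq:free}
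\end{align}

\subsection{Each Main User Does Its Own Work}
An \emph{ordering} lists the transmissions round by round, in any order within a round. A \emph{history} $Q$ consists of $W^\circ$ and an initial segment of an ordering. Let $Q_\rho$ be the history at the end of round $\rho$, so that $Q_0=W^\circ$ and $Q_R=F^+$.

For a main user $j$, let $V(j)$ be its view. Let $Y_j$ consist of the two rung symbols and the two keys in $V(j)$. By~\eqref{eq:rules}, \eqref{eq:free} and Lemmas~\ref{lem:gate} and~\ref{lem:basis}, $H(Y_j|F^+)=3\pm O(\eta)$. The \emph{remaining work} of user $j$ at history $Q$ is
\begin{equation}
e_j(Q):=I(Y_j;F|Q)=H(Y_j|Q)-3\pm O(\eta).\label{eq:work}
\end{equation}
It does not increase along an ordering, and
\begin{equation}
e_j(Q_0)\ge1-O(\eta),\qquad e_j(Q_R)=0.\label{eq:ends}
\end{equation}

\begin{lem}
\label{lem:own}
Along any ordering, the transmissions of users other than $j$ decrease $e_j$ by $O(\eta)$ in total.
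\end{lem}
\begin{IEEEproof}
Let the ordering be $T_1,T_2,\dots$, and put $\theta_i:=H(T_i|W^\circ,T_{<i})$. Since $W^\circ$ is thin, $\sum_i\theta_i=H(F|W^\circ)\ge L-O(\eta)$.

If $T_i$ is sent by an ordinary user $u$, then
\[
\theta_i\le H(T_i|T_{<i})=I(W_{A_u};T_i|T_{<i}).
\]
Over the transmissions of $u$ these terms add up to at most $I(W_{A_u};F)$, which is $O(\eta)$ because $A_u$ is thin. The number of users is a constant. So the $\theta_i$ of the main users still add up to at least $L-O(\eta)$.

For a main user $j$, put $\theta_{j,i}:=I(V(j);T_i|W^\circ,T_{<i})$. By Lemma~\ref{lem:basis} and~\eqref{eq:free},
\begin{align*}
\sum_{j,i}\theta_{j,i}&=\sum_jI(V(j);F|W^\circ)\\
&\le d(13-5)+d(4-3)+O(\eta)=L+O(\eta).
\end{align*}
If $j$ sends $T_i$, then $T_i$ is a function of $(V(j),W^\circ,T_{<i})$, so $\theta_{j,i}=\theta_i$. The terms in which $j$ does not send $T_i$ therefore add up to $O(\eta)$. Finally, $T_i$ decreases $e_j$ by $I(Y_j;T_i|W^\circ,T_{<i})\le\theta_{j,i}$.
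\end{IEEEproof}

\subsection{Going Back One Round}
A set $J$ of main users \emph{covers} a rung if it contains both main users of a gate whose input or output lies on that rung. Rung $0$ of the open ladder is always regarded as covered.

\begin{lem}
\label{lem:back}
Let $j$ be a main user of gate $l$. Let $J$ be a set of main users that does not contain $j$, contains the partner of $j$, and covers rungs $l-1$ and $l$. Then, for every $\rho\in[R]$,
\[
e_j(Q_{\rho-1})=O(\Delta^{1/3}),\qquad\Delta:=\eta+\sum_{j'\in J}e_{j'}(Q_\rho).
\]
\end{lem}
\begin{IEEEproof}
Order round $\rho$ so that $j$ comes last, and let $Q$ be the history just before its transmission. By Lemma~\ref{lem:own},
\[
e_j(Q_{\rho-1})\le e_j(Q)+O(\eta),
\]
and $e_{j'}(Q)\le e_{j'}(Q_\rho)+O(\eta)=O(\Delta)$ for all $j'\in J$.

Consider a gate with both main users in $J$. Apply Lemma~\ref{lem:rigid} to it, with $F^+$ in place of $F$, with the twins of its input and output as $\bm g'$, and with $\delta=O(\Delta)$. Conditions (a) and (b) follow from~\eqref{eq:rules} and~\eqref{eq:free}, and (c) follows from~\eqref{eq:work}. We conclude that every covered rung $(v,v')$ satisfies
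\[
H(v|v',Q)+H(v'|v,Q)=O(\Delta^{1/3}).
\]
This is trivially true for rung $0$ of the open ladder.

Let $j^\ast$ be the partner of $j$. The sets $Y_j$ and $Y_{j^\ast}$ have the same keys, and their other symbols are matched by two covered rungs. Hence $H(Y_j|Q)\le H(Y_{j^\ast}|Q)+O(\Delta^{1/3})$. By~\eqref{eq:work}, $e_j(Q)=O(\Delta+\Delta^{1/3})$. The claim follows because $\Delta$ is bounded.
\end{IEEEproof}

In both theorems, Lemma~\ref{lem:back} will produce a constant $C\ge1$ and numbers $\phi_0,\dots,\phi_R$ such that
\begin{equation}
\phi_0\ge1,\quad\phi_R=\eta,\quad\phi_{\rho-1}\le C\phi_\rho^{1/3}\ \text{ for }\rho\in[R].\label{eq:recursion}
\end{equation}
Iterating gives $1\le C^{3/2}\eta^{3^{-R}}$. If~\eqref{eq:recursion} holds for every $\eta$-good $R$-round code with $\eta\le\eta_0$, it follows that
\begin{equation}
\ell^\star_R\ge tL+t\min\big\{\eta_0,\ C^{-\frac32\cdot3^R}\big\}.\label{eq:gap}
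\end{equation}

\section{Proof for Theorem~\ref{thm:hierarchy}}
\label{sec:proof1}
Take the pliable instance of the open ladder with $d=R+1$ gates, so that $L=9(R+1)$.

\subsection{Converse}
Consider an $\eta$-good $R$-round code. For $0\le\rho\le R$, let $J_\rho$ be the set of main users of gates $1,\dots,\rho+1$, and let
\[
\phi_\rho:=\eta+\sum_{j\in J_\rho}e_j(Q_\rho).
\]
By~\eqref{eq:ends}, $\phi_0\ge2-O(\eta)\ge1$ and $\phi_R=\eta$.

Let $j\in J_{\rho-1}$ belong to gate $l\le\rho$. The set $J_\rho\setminus\{j\}$ contains the partner of $j$. It covers rung $l$ through gate $l+1$. It covers rung $l-1$ through gate $l-1$, or by convention if $l=1$. Summing Lemma~\ref{lem:back} over $j\in J_{\rho-1}$ gives~\eqref{eq:recursion}. By~\eqref{eq:gap}, $\ell^\star_R>tL$.

\subsection{Achievability}
Let each string be a single block. In round $1$, the main users of gate $1$ evaluate it on the block of $v_0$, which both know. In round $l\ge2$, the main users of gate $l$ evaluate it on the result of gate $l-1$. One of them obtains this result from $v_{l-1}$ and the other from $v'_{l-1}$.

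After $d$ rounds, every block is equivalent, given the broadcasts, to its value in each gate that contains it, and twins determine each other. So all rules hold. At most $9d(\alpha+2)$ bits are sent. By Lemma~\ref{lem:lift}, letting $\alpha\to\infty$ gives $\ell^\star_{R+1}\le tL$. With Lemma~\ref{lem:force} we obtain $\ell^\star_{R+1}=\lcen=tL$.

\section{Proof for Theorem~\ref{thm:infinite}}
\label{sec:proof2}
Take the pliable instance of the closed ladder, so that $L=18$. This instance does not depend on $R$.

\subsection{Converse}
Consider an $\eta$-good $R$-round code, and let $\phi_\rho:=\eta+\sum_je_j(Q_\rho)$, where the sum is over the four main users. By~\eqref{eq:ends}, $\phi_0\ge1$ and $\phi_R=\eta$.

For any main user $j$, the other three include its partner and both users of the other gate. That gate has its input on one rung and its output on the other, so both rungs are covered. Lemma~\ref{lem:back} gives~\eqref{eq:recursion}, with $C$ and $\eta_0$ independent of $R$. Then~\eqref{eq:gap} gives~\eqref{eq:lower} for a suitable $\gamma$.

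\subsection{Achievability}
Each gate needs the result of the other, and we break this cycle with a delay. Let $q:=\lfloor R/2\rfloor$ and cut each string into $q$ blocks. Put $a_0:=0\in\Sigma$. For $k=1,\dots,q$, use the $k$-th blocks as follows.
\begin{itemize}
\item Round $2k-1$: the users of gate $1$ evaluate it on $a_{k-1}$.
\item Round $2k$: the users of gate $2$ evaluate it on the result of the previous round. Call the new result $a_k$.
\end{itemize}
In each round the two users obtain the previous result from their own rung symbols. In round $2q$, one user of gate $2$ also broadcasts $a_q$ uncoded.

Given the broadcasts, the string of $v_0=v_2$ is equivalent to $(a_1,\dots,a_q)$. Since $a_q$ is public, it is also equivalent to $(a_0,\dots,a_{q-1})$, which is the sequence of inputs of gate $1$. So every string is equivalent to its sequence of values in each gate that contains it, and twins determine each other. Hence all rules hold.

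The protocol sends at most $18q(\alpha+2)+\alpha$ bits for strings of $q\alpha$ bits. By Lemma~\ref{lem:lift}, letting $\alpha\to\infty$ gives
\[
\ell^\star_R\le t(18+1/q)\le18t+3t/R\qquad(R\ge2).
\]
This is~\eqref{eq:upper}. With Lemma~\ref{lem:force} it gives $\ell^\star_\infty=\lcen=18t$.

\subsection{Fixed Demands}
\label{sub:fixed}
The closed ladder is itself an IC problem. It has one message for each symbol, one sender for each view, and for each rule $A\to i$ a receiver that knows $A$ and wants $i$. The protocol above is a code for it. The converse applies with $t=N=1$ and $W^\circ$ empty. Lemma~\ref{lem:force}(a) is then immediate from the demands, the thin sets are the subsets of bases, and the receivers play the part of the ordinary users. So~\eqref{eq:lower} and~\eqref{eq:upper} hold with $t=1$, whether or not the receivers may transmit.

\section{Conclusion}
\label{sec:conclusion}
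We showed that the cost of decentralization in PICOD$(t)$ depends on the number of rounds. Any given round can be the one that removes the cost, and on one fixed instance the cost disappears only in the limit of infinitely many rounds. A general characterization of the capacity must therefore specify how much interaction is allowed.

Two quantitative questions remain open. The first is the true order of $\ell^\star_R-\ell^\star_\infty$ in Theorem~\ref{thm:infinite}. A version of Lemma~\ref{lem:rigid} with error $O(\delta)$ would improve~\eqref{eq:lower} to a single exponential. The second is whether the ratio $\ell^\star_1/\ell^\star_\infty$ is bounded over all instances.

\end{document}
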